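\documentclass[a4paper,11pt,aps,pra,notitlepage,tightenlines]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\newcommand{\id}{1}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\LARGE Characterizing the quantum conditional entropies that are stable under unpredictable leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

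\begin{abstract}
Four quantum generalizations of the conditional R\'enyi entropy are in common use, and all four belong to a three-parameter family that is closed under duality. Here we derive this family from postulates. We consider functions of finite-dimensional bipartite states that are additive, normalized and monotone under conditional mixing, and we add one stability postulate: announcing a measurement outcome changes the entropy by at most a constant times $\log(1/\varepsilon)$, provided that neither the observer nor the purifying system can assign any outcome a probability below $\varepsilon$. We show that every such function is an average of members of the family, with parameters in two unit cubes, and of their pointwise limits. Conversely, each of these members satisfies the postulates. As a consequence, every entropy obeying the postulates has a dual of the same kind, and the two satisfy an entropic uncertainty relation.
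\end{abstract}

\maketitle

\section{Introduction}

R\'enyi~\cite{renyi61} obtained his entropies from a list of postulates. It is now known that very little needs to be assumed: a normalized entropy that is additive and monotone under mixing is an average of R\'enyi entropies~\cite{mu21,gour21}. Rubboli, Haapasalo and Tomamichel~\cite{rubboli26} recently proved the corresponding theorem for conditional entropies of classical random variables.

The quantum conditional entropies have instead been found one formula at a time. We work in finite dimensions, use natural logarithms, and take powers of operators on their supports. The Petz and sandwiched divergences are
\begin{align}
 D_\alpha(\rho\|\sigma)=\frac{\log\tr\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},\qquad
 \widetilde D_\alpha(\rho\|\sigma)=\frac{\log\tr\big\{\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\big\}}{\alpha-1}.
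\end{align}
The first gives $H^\downarrow_\alpha(A|B)=-D_\alpha(\rho_{AB}\|\id_A\otimes\rho_B)$, and gives $H^\uparrow_\alpha(A|B)$ if $\rho_B$ is replaced by the best state $\sigma_B$. The second gives $\widetilde H^\downarrow_\alpha$ and $\widetilde H^\uparrow_\alpha$ in the same way. Tomamichel, Berta and Hayashi~\cite{tomamichel14} showed that duality on tripartite pure states exchanges $H^\uparrow_\alpha$ with $\widetilde H^\downarrow_{1/\alpha}$, so that neither divergence can be understood without the other. Rubboli, Goodarzi and Tomamichel~\cite{rubboli24} embedded all four entropies in a three-parameter family that is closed under duality. Its range of data processing is determined in~\cite{goodarzi26}; see~\cite{review26} for an overview.

It is natural to ask whether anything singles out these formulas. Gour, Wilde, Brandsen and Geng~\cite{gour24} proposed postulates for quantum conditional entropy. These are known to fix the smallest and the largest entropy~\cite{gour24,ji25}, but they leave much room in between, since every quantum relative entropy provides an example. There are also axiomatic and large-sample results on quantum divergences~\cite{verhagen25,additive27}, which concern pairs of states. We are not aware of an axiomatic derivation of the three-parameter family.

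We give such a derivation here. We add to the postulates of~\cite{gour24} a weak form of the leakage chain rule, which all four entropies obey in their ranges of data processing. Theorem~\ref{thm:main} states that every function satisfying the postulates is an average over the three-parameter family and its pointwise limits. No divergence, continuity or averaging rule is assumed. The added postulate is an assumption, however, and we do not classify the entropies that violate it.

The proof shows that, for many copies of a state, such an entropy depends only on the joint distribution of three commuting observables. Two of them compare the marginals of the observer and of the purifying system with the universal permutation-invariant state. The third compares the effective dimensions of these two systems. The three parameters of the family are conjugate to these observables.

\section{Quantum Conditional R\'enyi Entropies}

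We write the family of~\cite{rubboli24} in a form that makes duality evident. Let $Y\geq0$ act on $BC$, and let $|s|,|t|,|s+t|\le1$. We set
\begin{align}
 N_{s,t}(Y):=\opt_{\tau_B}\,\opt_{\sigma_C}\ \tr\{Y(\tau_B^s\otimes\sigma_C^t)\}.
\end{align}
Here $\tau_B$ and $\sigma_C$ are positive definite states. Each optimization is a supremum if the exponent is nonnegative and an infimum otherwise.

The parameters $p=(\theta,a,b)$ range over the cubes $\cQ_+=[0,1]^3$ and $\cQ_-=[-1,0]^3$, and $\cQ$ is the set of such $p$ with $\theta\neq0$. For a purification $\rho_{ABC}$ of $\rho_{AB}$ we define
\begin{align}
 \Psi_\rho(p):=\log N_{\theta-a,\,b-\theta}\Big(\big(\rho_B^{a/2}\otimes\rho_C^{-b/2}\big)\rho_{BC}\big(\rho_B^{a/2}\otimes\rho_C^{-b/2}\big)\Big),\label{eq:psi}
\end{align}
and $H_p(A|B)_\rho:=\Psi_\rho(p)/\theta$ for $p\in\cQ$. H\"older's inequality and its reverse evaluate the optimization over $\sigma_C$. With $z=1/(1+\theta-b)$ this gives
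\begin{align}
 H_p(A|B)_\rho=\frac1\theta\log\opt_{\tau_B}\Big\|\tau_B^{\frac{\theta-a}2}\rho_B^{\frac a2}\,\rho_{AB}^{1-b}\,\rho_B^{\frac a2}\tau_B^{\frac{\theta-a}2}\Big\|_z ,
\end{align}
which is the entropy $H^\lambda_{\alpha,z}$ of~\cite{rubboli24} with $\alpha=(1-b)z$ and $\lambda=1-a/\theta$. The four familiar entropies lie on four lines through the origin:
\begin{align}
 H^\downarrow_\alpha&=H_{(\theta,\theta,\theta)}, & H^\uparrow_\alpha&=H_{(\theta,0,\theta)} &&\textrm{for } \theta=1-\alpha,\ \alpha\in[0,2],\\
 \widetilde H^\downarrow_\alpha&=H_{(\theta,\theta,0)}, & \widetilde H^\uparrow_\alpha&=H_{(\theta,0,0)} &&\textrm{for } \theta=\tfrac{1-\alpha}{\alpha},\ \alpha\in[\tfrac12,\infty].
\end{align}
Along these lines they converge to the von Neumann entropy $H(A|B)$ as $\theta\to0$.

We will need an expression for $N_{s,t}$ without optimizations. Schur--Weyl duality gives $B^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where the $S_\lambda$ are irreducible representations of the permutation group and $\sum_\lambda\dim V_\lambda\le\poly(n)$. Let $L_B$ be the operator that equals $\dim S_\lambda$ on the summand $\lambda$. It commutes with every permutation-invariant operator. Every permutation-invariant state is bounded by $L_B^{-1}$, and $\tr\{L_B^{-1}\}\le\poly(n)$.

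\begin{lemma}\label{lm:N}
Let $|s|,|t|,|s+t|\le1$. The order of the optimizations in $N_{s,t}$ is irrelevant, and $N_{s,t}$ is multiplicative on tensor products. Moreover, for nonzero $Y,Y_1,\dots,Y_m\ge0$,
\begin{align}
 &n\log N_{s,t}(Y)=\log\tr\{Y^{\otimes n}(L_B^{-s}\otimes L_C^{-t})\}+O(\log n),\label{eq:asym}\\
 &\max_iN_{s,t}(Y_i)\le N_{s,t}\Big(\sum_{i=1}^mY_i\Big)\le m^3\max_iN_{s,t}(Y_i).\label{eq:sum}
\end{align}
The error in~\eqref{eq:asym} depends only on the dimensions.
\end{lemma}

The argument follows~\cite{hayashi16}. Additivity of the entropies is also shown in~\cite{rubboli24}.

\begin{proof}
By the theorems of Lieb and Ando~\cite{lieb73,ando79}, $\tr\{Y(\tau^s\otimes\sigma^t)\}$ is jointly concave if $s,t\ge0$ and jointly convex if $s,t\le0$. Otherwise it is concave in one variable and convex in the other.

Assume first that $Y>0$ and $s,t<1$. For fixed $\sigma$, a best $\tau$ is proportional to $(\tr_C\{Y\sigma^t\})^{1/(1-s)}$, and similarly with the roles exchanged. These best responses stay in a compact convex set of positive definite states. Brouwer's theorem therefore gives a pair $(\tau,\sigma)$ of mutual best responses. By the convexity properties, every such pair attains $N_{s,t}(Y)$, in either order. The tensor product of two such pairs is again one, which proves multiplicativity.

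In particular, $(\tau^{\otimes n},\sigma^{\otimes n})$ is optimal for $Y^{\otimes n}$. Replace these states by the normalized $L_B^{-1}$ and $L_C^{-1}$. For each variable, optimality bounds the change in one direction. In the other direction it is bounded by a polynomial factor, because $\tau^{\otimes n}\le L_B^{-1}$, $\sigma^{\otimes n}\le L_C^{-1}$, and powers with exponents in $[-1,1]$ preserve or reverse the operator order. This proves~\eqref{eq:asym}. The error is uniform, so all claims extend by continuity to $Y\ge0$ and to $s=1$ or $t=1$.

The first inequality in~\eqref{eq:sum} is clear. For the second, perform the infima last and insert the average of nearly optimal states for the $Y_i$. This costs at most a factor $m$ for each variable, and the suprema are subadditive.
\end{proof}

With $T_B:=L_B\,\rho_B^{\otimes n}$ and $T_C:=L_C\,\rho_C^{\otimes n}$, we obtain, uniformly on both cubes,
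\begin{align}
 n\Psi_\rho(p)=\log\tr\big\{\rho_{BC}^{\otimes n}\,\big(L_B^{-\theta}T_B^{a}\otimes L_C^{\theta}T_C^{-b}\big)\big\}+O(\log n).\label{eq:cgf}
\end{align}
The four operators $L_B,T_B,L_C,T_C$ commute. Exchanging $B$ and $C$ in~\eqref{eq:psi} gives
\begin{align}
 H_p(A|B)_\rho+H_{\hat p}(A|C)_\rho=0,\qquad \hat p:=(-\theta,-b,-a),\label{eq:dual}
\end{align}
which is the duality of~\cite{rubboli24} and contains the three relations collected in~\cite{tomamichel14}.

\section{Postulates for Conditional Entropies}

A channel $\cN$ from $AB$ to $A'B'$ is \emph{semi-causal} if $\tr_{A'}\circ\,\cN=\cT\circ\tr_A$ for some channel $\cT$ from $B$ to $B'$. It is \emph{locally balanced} if, in addition, $A'=A$ and $\cN(\id_A\otimes Y)=\id_A\otimes\cT(Y)$ for all $Y$. These channels describe mixing of $A$ conditioned on the side information, together with processing of the side information. Following~\cite{gour24}, a \emph{conditional entropy} is a real function $\HH(A|B)_\rho$ of bipartite states with three properties.
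\begin{enumerate}
\item \emph{Monotonicity.} It is invariant under local isometries and does not decrease under locally balanced channels.
\item \emph{Additivity.} It is additive on tensor products.
\item \emph{Normalization.} It equals $\log|A|$ if $B$ is trivial and $\rho_A$ is maximally mixed.
\end{enumerate}

Now measure $A$ with a positive operator-valued measure $\{M_i\}$ and announce the outcome. This produces
\begin{align}
 \rho'_{AIBI'}=\sum_i\sqrt{M_i}\,\rho_{AB}\sqrt{M_i}\otimes\proj{i}_I\otimes\proj{i}_{I'}.
\end{align}
Put $\rho^i_{BC}:=\tr_A\{M_i\rho_{ABC}\}$, where $C$ purifies $\rho_{AB}$. We call the outcome \emph{$\varepsilon$-unpredictable} if $\rho^i_B\ge\varepsilon\rho_B$ and $\rho^i_C\ge\varepsilon\rho_C$ for all $i$. This says that, whatever $B$ or $C$ observes on its own system, every outcome keeps a conditional probability of at least $\varepsilon$. We call $\HH$ \emph{stable} if it satisfies the following postulate.
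\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Stability.} There is a constant $\gamma$, depending only on $\HH$, such that
\begin{align}
 \big|\HH(AI|BI')_{\rho'}-\HH(A|B)_\rho\big|\le\gamma\log\frac1\varepsilon
\end{align}
whenever the outcome is $\varepsilon$-unpredictable.
\end{enumerate}

Leakage chain rules, such as the one in~\cite{winkler11}, bound the effect of an announcement by the logarithm of the number of outcomes. Such a rule fails for $H^\downarrow_\alpha$ and $\widetilde H^\downarrow_\alpha$ with $\alpha\ne1$, as one sees by announcing whether a rare event has occurred in a classical source. By duality it also fails for $H^\uparrow_\alpha$. Stability asks for the rule only when no outcome can come as a great surprise.

Let $\cF$ be the closure of $\{H_p:p\in\cQ\}$ in the topology of pointwise convergence. We will see that $|H_p(A|B)|\le\log|A|$, so $\cF$ is compact. Our main result is the following.

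\begin{theorem}\label{thm:main}
\emph{(a)} The von Neumann entropy and every $H_p$ with $p\in\cQ$ are stable conditional entropies.

\emph{(b)} For every stable conditional entropy $\HH$ there is a Radon probability measure $\mu$ on $\cF$ such that, for all states,
\begin{align}
 \HH(A|B)_\rho=\int_{\cF}F(A|B)_\rho\,\mathrm d\mu(F).
\end{align}
\end{theorem}

Thus the stable conditional entropies and the convex combinations of the $H_p$ have the same pointwise closure. We do not claim that $\mu$ is unique, or that every $\mu$ yields a finite constant $\gamma$.

Part (a) rests on an inequality that we prove in Appendix~\ref{app:ineq}. Let $V:A\to XX'$ and $W:A\to ZZ'$ be isometries, and let $U=WV^\dagger$. Define $U^\Gamma:ZX'\to XZ'$ by $\langle x,z'|U^\Gamma|z,x'\rangle=\langle z,z'|U|x,x'\rangle$, and put $c=\|U^\Gamma\|^2$.

\begin{lemma}\label{lm:ucr}
For every pure state $\rho_{ABC}$ and every $p\in\cQ$,
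\begin{align}
 H_p(X|B)_{V\rho V^\dagger}+H_{\hat p}(Z|C)_{W\rho W^\dagger}\ge\log\frac1c .
\end{align}
\end{lemma}

Data processing for the family is the subject of~\cite{rubboli24,goodarzi26}. We include a proof because we need it for all locally balanced channels and on both full cubes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Normalization is a direct computation. Additivity and isometric invariance follow from Lemma~\ref{lm:N}.

A semi-causal channel consists of an isometry $J:B\to B'R$ followed by a channel $\cE:AR\to A'$~\cite{eggeling02}. We may assume that $R$ is spanned by the vectors $\langle i|_{B'}J|j\rangle_B$. Local balance then gives $\cE(\id_A\otimes Y_R)=\tr\{Y_R\}\id_{A'}$ for all $Y_R$. Apply Lemma~\ref{lm:ucr} to the system $AR$. Let $V$ be a Stinespring isometry of $\cE$, and let $W$ be the identity with $Z=A$ and $Z'=R$. The condition on $\cE$ says that $U^\Gamma U^{\Gamma\dagger}=\id$, so $c=1$. With~\eqref{eq:dual} we get $H_p(A'|B')\ge-H_{\hat p}(A|C)=H_p(A|B)$.

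For stability, note that the number $m$ of outcomes is at most $1/\varepsilon$. Write $\Psi(\kappa;\xi_B,\xi_C)$ for the right side of~\eqref{eq:psi} with $\rho_{BC},\rho_B,\rho_C$ replaced by $\kappa,\xi_B,\xi_C$. By~\eqref{eq:sum},
\begin{align}
 \Psi_\rho-\max_i\Psi(\rho^i;\rho_B,\rho_C)\quad\textrm{and}\quad\Psi_{\rho'}-\max_i\Psi(\rho^i;\rho^i_B,\rho^i_C)
\end{align}
both lie in $[0,3\log m]$. We have $\varepsilon\rho_B\le\rho_B^i\le\rho_B$, and $L_B$ commutes with the tensor powers of both operators. The same holds on $C$. Operator monotonicity and~\eqref{eq:asym} thus show that the two maxima differ by at most $2\log(1/\varepsilon)$. Hence $\gamma=5/|\theta|$ suffices.

The von Neumann entropy is a conditional entropy~\cite{gour24}. An announcement changes $H(C)-H(B)$ by the difference of two Holevo quantities, each in $[0,\log m]$, so it is stable.
\end{proof}

\section{Some Consequences of the Postulates}

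From now on we regard $\HH$ as a function $\HH(\rho)$ of the state $\rho_{BC}$, with $A$ any purifying system. We write $\bigoplus_i\rho^i$ for a sum whose terms have orthogonal supports both on $B$ and on $C$. Every decomposition $\rho_{BC}=\sum_i\rho^i_{BC}$ arises from a measurement on $A$, and announcing the outcome turns $\sum_i\rho^i$ into $\bigoplus_i\rho^i$. We write $\pi$ for maximally mixed states. In this picture
\begin{align}
 H^\uparrow_0(\rho)=\log\big\|\tr_C\{\rho_C^{-1}\rho_{BC}\}\big\|,\qquad
 \widetilde H^\downarrow_\infty(\rho)=-\log\big\|\tr_B\{\rho_B^{-1}\rho_{BC}\}\big\| .
\end{align}

\begin{lemma}\label{lm:tools}
Let $\HH$ be a conditional entropy.

\emph{(i)} Passing a tensor factor from $B$ to $C$ does not decrease $\HH$.

\emph{(ii)} A channel with $m$ Kraus operators decreases $\HH$ by at most $\log m$ if it acts on $B$. It increases $\HH$ by at most $\log m$ if it acts on $C$.

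\emph{(iii)} Let $\rho^i,\sigma^i$ be states with $H^\uparrow_0(\rho^i)\le\widetilde H^\downarrow_\infty(\sigma^i)+\log m$ for all $i$, where $m\ge1$ is an integer. Then, for all $\chi^i\geq0$ of total trace one,
\begin{align}
 \HH\Big(\bigoplus_i\rho^i\otimes\chi^i\Big)\le\HH\Big(\bigoplus_i\sigma^i\otimes\chi^i\Big)+\log m .
\end{align}
\end{lemma}

The channel used for (iii) is of the kind introduced in~\cite{gour24,ji25}.

\begin{proof}
Statement (i) is monotonicity under a partial trace on $B$. For the others, we first show that a semi-causal channel $\cN$ decreases $\HH$ by at most $\log m$ if
\begin{align}
 Y\mapsto m\,\id_{A'}\otimes\cT(Y)-\cN(\id_A\otimes Y)\quad\textrm{is completely positive.}\label{eq:subunital}
\end{align}
Appending a maximally mixed state of dimension $m$ to $A'$ reduces this to $m=1$. Now extend $\cN$ to the system $A\oplus A'$. Measure the summand, and apply $\cN$ on the first summand. On the second, discard $A'$ and apply $Y\mapsto\big(\id_{A\oplus A'}\otimes\cT(Y)-\cN(\id_A\otimes Y)\big)/|A'|$. The resulting channel is locally balanced, which proves the claim.

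In (ii), the environment $R$ of the channel has dimension $m$ and becomes part of $A$. Passing $R$ from $B$ to $A$ satisfies~\eqref{eq:subunital}, and so does tracing out $R$ from $AR$. This gives the two bounds.

For (iii), let $B$ read the classical label $i$, and act only on the first tensor factor. With $\Pi_i$ the support projector of $\rho^i_{AB}$, apply
\begin{align}
 Y\mapsto\tr\{\Pi_iY\}\,\sigma^i_{A'B'}+\tr\{(\id-\Pi_i)Y\}\,\pi_{A''}\otimes\sigma^i_{B'},
\end{align}
where $A''$ is orthogonal to $A'$ and has the dimension of $A$. This channel is semi-causal and maps $\rho^i$ to $\sigma^i$. It satisfies~\eqref{eq:subunital}, since $\tr_A\{\Pi_i\}\le e^{H^\uparrow_0(\rho^i)}\id$ and $\sigma^i_{A'B'}\le e^{-\widetilde H^\downarrow_\infty(\sigma^i)}\id\otimes\sigma^i_{B'}$.
\end{proof}

Comparing with the trivial state in (iii) gives $|\HH(A|B)|\le\log|A|$. It also shows that $\HH$ vanishes on entanglement between $B$ and $C$, and on shared randomness $\sum_iq_i\proj{ii}$.

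The function $\HH^*(\rho_{BC}):=-\HH(\rho_{CB})$ is additive and satisfies the conclusions of Lemma~\ref{lm:tools}. It is stable if $\HH$ is. These are the only properties used in the rest of this section and in the next. Each statement there has therefore a \emph{mirror version}, with $B$ and $C$ exchanged and the inequalities reversed.

Stability enters only through the next lemma.

\begin{lemma}\label{lm:merge}
Let $\HH$ be a stable conditional entropy. Suppose that $B=\bigoplus_\mu V_\mu\otimes B_\mu$ with $\sum_\mu\dim V_\mu\le K$ for an integer $K$. Suppose also that $K^{-1}\xi\le\rho_B\le K\xi$ for an operator of the form $\xi=\bigoplus_\mu\id_{V_\mu}\otimes\xi_\mu$. Let $\Lambda$ be the channel that measures $\mu$ and discards $V_\mu$. Then
\begin{align}
 |\HH(\Lambda(\rho))-\HH(\rho)|\le(7\gamma+1)\log K .
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda'$ append $\pi_{V_\mu}$ in block $\mu$. Both channels have at most $K$ Kraus operators, so Lemma~\ref{lm:tools}(ii) gives
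\begin{align}
 \HH(\rho)-\log K\le\HH(\Lambda(\rho))\le\HH(\Lambda'\Lambda(\rho))+\log K .
\end{align}
The channel $\Lambda'\Lambda$ is a mixture of unitaries. To see this, draw $j\in\{1,\dots,K\}$ and $u\in[0,1)$ uniformly. On $V_\mu$, apply the phase $e^{2\pi ij\mu/K}$ times the Weyl operator with number $\lfloor u(\dim V_\mu)^2\rfloor$. Distinct fractions with denominators at most $K^2$ differ by at least $K^{-4}$. Hence $\Lambda'\Lambda(\rho)=\sum_iq_iU_i\rho U_i^\dagger$ with $q_i\ge K^{-5}$.

The $U_i$ commute with $\xi$ and do not affect $\rho_C$, so the index $i$ is $K^{-7}$-unpredictable. Announcing it gives $\bigoplus_iq_iU_i\rho U_i^\dagger$. Up to a unitary on $B$, this is the product of $\rho$ with shared randomness. Thus $\HH(\Lambda'\Lambda(\rho))\le\HH(\rho)+7\gamma\log K$.
\end{proof}

\section{Mixtures of Flat States}

We fix a stable conditional entropy $\HH$ and a tolerance $\Delta\ge1$. We write $f\lesssim g$ for $f\le g+O(\Delta)$, and $f\approx g$ if this holds in both directions. Positive numbers or operators are \emph{comparable} if they agree up to a factor $e^{O(\Delta)}$, and \emph{few} means $e^{O(\Delta)}$ many. Implied constants in conclusions depend only on $\gamma$ and on the implied constants in the hypotheses. They never depend on dimensions.

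A state $\omega_{BC}$ is \emph{flat} if its marginals are proportional to projectors. If these have ranks $d_B$ and $d_C$, its \emph{level} is $h=\log(d_C/d_B)$, and $H^\uparrow_0(\omega)=\widetilde H^\downarrow_\infty(\omega)=h$. By Lemma~\ref{lm:tools}(iii), flat tensor factors in a direct sum can be replaced by other flat states of nearly the same level at a cost $O(\Delta)$.

A \emph{flat mixture} is a state $\sum_kw_k\omega_k$ with few flat terms, called \emph{branches}, whose supports on $B$ are pairwise equal or orthogonal, and likewise on $C$. We call these supports \emph{cells}. The weight of a cell is the total weight of the branches that use it. The \emph{label} of a branch is $(h,x,y)$, where $h$ is its level and $e^{-x}$ and $e^{-y}$ are the weights of its cells in $B$ and in $C$. Labels add under tensor products. By Lemma~\ref{lm:merge}, we may identify cells of equal dimension and comparable weight at a cost $O(\Delta)$, in any number of groups at once. We call this \emph{merging}.

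A \emph{pattern} $P$ consists of a level $h_*$ and few entries $(w_k;h_k,x_k,y_k)$. We require that $0\lesssim x_k,y_k\lesssim-\log w_k$ and that $1-\sum_kw_k$ is comparable to one. A label is \emph{neutral} if $h\approx h_*$ and $x\approx y$. A flat mixture \emph{realizes} $P$ if it has, for each entry, a branch of weight exactly $w_k$ with label $\approx(h_k,x_k,y_k)$, and all its other branches are neutral.

The next lemma shows that $\HH$ depends neither on the flat states themselves nor on which branches share a cell.

\begin{lemma}\label{lm:pattern}
Every pattern has a realization. Any two realizations $\rho,\rho'$ satisfy $\HH(\rho)\approx\HH(\rho')$.
\end{lemma}

\begin{proof}
Let $\Phi$ be maximally entangled on $B_1C_1$, with rank $d\ge\max_ke^{|h_k-h_*|}$. Let $\delta$ be small but comparable to one. For each entry put
\begin{align}
 \chi_k=w_k\Phi+\delta e^{-x_k}\pi_{B_1}\otimes\pi_{C_2}+\delta e^{-y_k}\pi_{B_2}\otimes\pi_{C_1},
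\end{align}
where $B_2\perp B_1$ and $C_2\perp C_1$ have dimensions $\lceil de^{h_k-h_*}\rceil$ and $\lceil de^{h_*-h_k}\rceil$. Choose flat states $\omega_k$ and $\omega_*$ with levels $\approx h_k$ and $\approx h_*$, and define
\begin{align}
 \Omega=\Big(\bigoplus_k\omega_k\otimes\chi_k\Big)\oplus w_*\omega_* ,\label{eq:omega}
\end{align}
where $w_*$ is fixed by normalization. The summand $k$ has three branches. We call $w_k\,\omega_k\otimes\Phi$ its \emph{center} and the other two its \emph{fillers}. Each filler has level $\approx h_*$, shares one cell with the center, and has its other cell to itself. The fillers are neutral, and they give the center the label $\approx(h_k,x_k,y_k)$. So $\Omega$ realizes $P$. By Lemma~\ref{lm:tools}(iii), $\HH(\Omega)$ depends on the choice of $\omega_k$ and $\omega_*$ only up to $O(\Delta)$.

Now let $\rho=\sum_jw_j\omega_j$ be any realization. It suffices to show $\HH(\rho)\approx\HH(\Omega)$ for every sufficiently small $\delta$ comparable to one, since a common $\delta$ then serves for $\rho$ and $\rho'$. Replace $\rho$ by $\rho\otimes\Phi$, which changes neither $\HH$ nor the labels. To a branch that corresponds to an entry, assign the two fillers in $\omega_j\otimes\chi_j$. To any other branch, which is neutral, assign as its filler a copy of itself with weight $\delta e^{-x_j}$, sharing both cells.

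One of these neutral branches, say $j=0$, has weight comparable to one. Choose $\delta$ so that the total weight $f$ of all fillers is at most $w_0/2$. Note that $f$ is comparable to one. Let $\rho^-$ be $\rho$ with $w_0$ reduced by $f$, and consider three states:
\begin{enumerate}
\item[(A)] the direct sum of $\rho^-$ and all fillers, each filler forming its own summand;
\item[(B)] the state $\rho^-$ with every filler attached to the cells of its branch;
\item[(C)] the direct sum, over $j$, of branch $j$ of $\rho^-$ with its own fillers attached.
\end{enumerate}
In (A) and in (C), every copy of a cell of $\rho$ has a weight comparable to that of the original cell. Merging the copies, first on $B$ and then on $C$, turns both (A) and (C) into (B). The three values of $\HH$ thus agree up to $O(\Delta)$.

In (C), the neutral branches form isolated flat summands of level $\approx h_*$. Lemma~\ref{lm:tools}(iii) replaces their direct sum by $w_*\omega_*$, which gives $\Omega$. In (A), the same lemma replaces the direct sum of all fillers by a copy of branch $0$ with weight $f$. Merging its two cells with those of branch $0$ gives back $\rho$.
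\end{proof}

We write $G(P)$ for the value of $\HH$ on a realization, which is defined up to $O(\Delta)$. Three operations change $G$ only by $O(\Delta)$, because the patterns before and after have a common realization. They are: splitting entries into few parts with the same label, changing labels by $O(\Delta)$, and deleting neutral entries.

We order labels by writing $(h,x,y)\le(h',x',y')$ if $h\le h'$, $x\ge x'$ and $y\le y'$.

\begin{lemma}\label{lm:mono}
Let $P$ and $P'$ have the same weights. Suppose that $h_*\le h_*'$ and that each label of $P$ is below the corresponding label of $P'$. Then $G(P)\lesssim G(P')$.
\end{lemma}

\begin{proof}
It suffices to change the three coordinates one after the other.

Suppose that only the $x_k$ change. Realize $P$ by~\eqref{eq:omega}. Using part of the weight $w_*$, add for each $k$ an isolated copy, with weight $\delta e^{-x_k'}$, of the filler that shares the $B$-cell of the center. Identify the $B$-cell of this copy with that of the center. This is a channel on $B$ with few Kraus operators, so $\HH$ decreases by at most $O(\Delta)$. The center now has two proportional fillers in different $C$-cells. Identifying these two cells is a channel on $C$ with few Kraus operators. It is undone by another such channel, which splits the cell at random, so it changes $\HH$ by $O(\Delta)$. The result realizes $P'$. The mirror argument covers a change of the $y_k$.

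Suppose that only the levels change. Introduce a further system $R$, and consider states in which each two parties $i,j$ among $A,B,R,C$ share $n_{ij}$ Bell pairs. Such a state is flat whether $R$ belongs to $B$ or to $C$, and the respective levels are
\begin{align}
 (n_{AC}-n_{AB}-n_{AR})\log2\qquad\textrm{and}\qquad(n_{AC}-n_{AB}+n_{AR})\log2 .
\end{align}
We can thus approximate any increasing pair of levels to within $O(1)$.

For entry $k$, take a center of weight $w_k$ with levels $(h_k,h_k')$ and with $n_{BR},n_{BC},n_{RC}$ large. Add a filler of weight $\delta e^{-x_k}$ with the same marginal on $BR$. It keeps the pairs between $B$ and $R$, and pairs the other qubits of $B$ and $R$ with $A$ or with a new cell of $C$. Since $n_{BC}$ and $n_{RC}$ are large, its levels can be made $(h_*,h_*')$. In the same way, add a filler of weight $\delta e^{-y_k}$ with the same marginal on $RC$, a new cell of $B$, and levels $(h_*,h_*')$. Take the direct sum over $k$, together with one more state with levels $(h_*,h_*')$ that carries the remaining weight. The result realizes $P$ if $R$ belongs to $B$, and $P'$ if $R$ belongs to $C$. Lemma~\ref{lm:tools}(i) completes the proof.
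\end{proof}

A small fraction of an entry can be moved upward without increasing $G$. This is what confines the parameters to the cubes.

\begin{lemma}\label{lm:emit}
Let $P'$ be obtained from $P$ by replacing any number of entries $(w;h,x,y)$ by pairs
\begin{align}
 \big((1-\eta)w;\,h,x,y\big),\qquad\big(\eta w;\,h+\kappa_1,\,x-\kappa_2,\,y+\kappa_3\big).
\end{align}
Here $\kappa_i\ge0$, $\kappa_2\le x$ and $\eta\le10^{-3}e^{-\kappa_1-\kappa_2-\kappa_3}$, and these numbers may depend on the entry. Then $G(P')\lesssim G(P)$.
\end{lemma}

\begin{proof}
It suffices to treat a shift $\kappa$ of one coordinate with $\eta\le e^{-\kappa}/10$. Indeed, we can apply this case three times, each time to the entry just created, and then lower the two intermediate entries to the original label by Lemma~\ref{lm:mono}. We describe what is done to one summand of~\eqref{eq:omega}. All summands are treated at once.

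\emph{Shift of $y$ or $h$.} Let $d=\lceil e^\kappa\rceil$, and let $|*\rangle$ be orthogonal to the support of $\pi_d$. Consider the flat mixtures
\begin{align}
 \Gamma_y&=\proj{0}\otimes\big((1-\eta)\proj{0}+\eta\proj{1}\big),\\
 \Gamma_h&=\big(\tfrac12-\eta\big)\,\pi_d\otimes\pi_d+\eta\,\proj{*}\otimes\pi_d+\tfrac12\proj{*}\otimes\proj{*}.
\end{align}
The branch of weight $\eta$ has label $(0,0,-\log\eta)$ in $\Gamma_y$, and $(\log d,0,0)$ up to $O(1)$ in $\Gamma_h$. All other labels are $O(1)$. Both states have $H^\uparrow_0\le\log2$.

By Lemma~\ref{lm:tools}(iii), tensoring the summand with $\Gamma_y$ or $\Gamma_h$ increases $\HH$ by at most $\log2$. The center then splits as required, with a shift of at least $\kappa$. Each filler also acquires a branch whose label lies above a neutral one. List these branches as additional entries of the pattern. By Lemma~\ref{lm:mono}, we may lower them to neutral labels and reduce the shift of the center to $\kappa$. Deleting the neutral entries gives $G(P')\lesssim G(P)$.

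\emph{Shift of $x$.} Enlarge the $B$-cell $B_k$ of the center to $\mathbb C^2\otimes B_k$. Put the center on the vector $|\varphi\rangle=\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|1\rangle$, and keep the filler that shares its $C$-cell. Call the sum of these two branches $E$.

Let $F$ consist of two fillers of level $\approx h_*$ on the $B$-cells $|0\rangle\otimes B_k$ and $|1\rangle\otimes B_k$, with weights $\delta e^{-x}$ and $\delta e^{\kappa-x}$. Let $F'$ be defined in the same way with $|\varphi\rangle$ and $|\varphi^\perp\rangle$. Each of the four fillers has a $C$-cell to itself, and their weight is taken from $w_*$. Since $\eta e^\kappa\le1$, the marginals satisfy $F_B\le4F'_B$ and $F'_B\le4F_B$. The marginal of the center on $B$ is at most $e^{O(\Delta)}F'_B$.

Lemma~\ref{lm:merge}, applied to two copies of $\mathbb C^2\otimes B_k$, therefore turns both
\begin{align}
 (E+F')\oplus F\qquad\textrm{and}\qquad(E+F)\oplus F'
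\end{align}
into $E+F+F'$ at a cost $O(\Delta)$. The first choice realizes $P$. In the second, Lemma~\ref{lm:merge} with trivial $V_\mu$ allows us to dephase $E+F$ in the basis $|0\rangle,|1\rangle$ at a cost $O(\Delta)$. The center then splits into branches of weights $(1-\eta)w$ and $\eta w$, whose $B$-cells have weights comparable to $e^{-x}$ and $e^{\kappa-x}$. This realizes $P'$.
\end{proof}

The mirror version states that moving such a fraction down, to $(h-\kappa_1,x+\kappa_2,y-\kappa_3)$ with $\kappa_3\le y$, gives $G(P')\gtrsim G(P)$.

\section{Comparing Two States}

We can now show that the $H_p$ decide how any stable conditional entropy orders two states. The passage from cumulant generating functions to a coupling, and from there to an integral representation, follows the strategy of Mu, Pomatto, Strack and Tamuz~\cite{mu21,mu24}.

\begin{lemma}\label{lm:compare}
Let $\HH$ be a stable conditional entropy. If $H_p(\rho)\le H_p(\sigma)$ for all $p\in\cQ$, then $\HH(\rho)\le\HH(\sigma)$.
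\end{lemma}

\begin{proof}
By~\eqref{eq:cgf}, $\Psi$ is continuous on each cube. The hypothesis thus gives $\Psi_\rho\le\Psi_\sigma$ on $\cQ_+$ and $\Psi_\rho\ge\Psi_\sigma$ on $\cQ_-$. It also gives $H(\rho)\le H(\sigma)$ for the von Neumann conditional entropies.

\emph{Step 1: reduction to flat mixtures.} Restrict $B$ and $C$ to the supports of the marginals. Decompose each $V_\lambda$ into eigenspaces $V_\mu$ of $\rho_B^{\otimes n}$, so that $\rho_B^{\otimes n}$ is a scalar on each block $V_\mu\otimes S_\lambda$. Apply Lemma~\ref{lm:merge} to these blocks, and then do the same on $C$. We obtain a state $\rho_n$ with
\begin{align}
 \HH(\rho_n)=n\HH(\rho)+O(\log n).
\end{align}
It is a sum of polynomially many permutation-invariant terms on spaces $S_\lambda\otimes S_{\lambda'}$. These terms are flat by Schur's lemma, so $\rho_n$ is a flat mixture.

Describe a branch of weight $e^{-r}$ by $e=(r,h,x,y)$, and put $\ell_e(p)=\theta h-ax+by-r$. The weight is the probability of the corresponding pair of blocks. Up to $O(\log n)$, the numbers $h,x,y$ are the values of $\log L_C-\log L_B$, $-\log T_B$ and $-\log T_C$ on these blocks. In particular they are $O(n)$, and~\eqref{eq:cgf} becomes
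\begin{align}
 n\Psi_\rho(p)=\max_e\ell_e(p)+O(\log n).\label{eq:max}
\end{align}
Define $\sigma_n$ in the same way.

Fix a small $\epsilon>0$, let $m=\lceil1/\epsilon\rceil$ and $N=mn$, and let $n$ be large. We work with $\rho_n^{\otimes m}$ and $\sigma_n^{\otimes m}$. They have at most $M=\poly(n)$ branches each, whose vectors $e$ are sums of $m$ of the previous ones. Call a branch \emph{typical} if $r\le\epsilon N$, and \emph{rare} otherwise.

A typical branch has $0\le x,y\le\epsilon N$. Using~\eqref{eq:max} at $p=(\pm\sqrt\epsilon,0,0)$ shows that its level is within $\epsilon'N$ of $NH(\rho)$, or of $NH(\sigma)$ respectively. Here $\epsilon'$ does not depend on $n$, and $\epsilon'\to0$ as $\epsilon\to0$. We put $\Delta=\epsilon'N$, enlarging $\epsilon'$ so that the terms $O(\epsilon N)$ below are at most $\Delta$.

\emph{Step 2: every rare branch has a heavier partner.} Define
\begin{align}
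 \cost(e,e')=(h-h')_++(x'-x)_++(y-y')_+ ,
\end{align}
so that $\min_{\cQ_+}(\ell_{e'}-\ell_e)=r-r'-\cost(e,e')$. Let $e$ be a rare branch of $\rho_n^{\otimes m}$. By~\eqref{eq:max} and the hypothesis, we have $\ell_e\le m\max_{e'}\ell_{e'}+O(\log n)$ on $\cQ_+$, where $e'$ runs over the branches of $\sigma_n$. The minimax theorem and Carath\'eodory's theorem give branches $e_1,\dots,e_5$ of $\sigma_n$ and real numbers $m_i\ge0$ with sum $m$ such that $\bar e=\sum_im_ie_i$ satisfies
\begin{align}
 \bar r+\cost(e,\bar e)\le r+O(\log n).
\end{align}
Replace $m_i$ by $\lfloor(1-\epsilon)m_i\rfloor$, and use the heaviest branch of $\sigma_n$ in the remaining factors. This yields a branch $e'$ of $\sigma_n^{\otimes m}$, which we call the partner of $e$. Its label differs from that of $\bar e$ by $O(\epsilon N)$, and $r'\le(1-\epsilon)\bar r+O(\log n)$. Hence
\begin{align}
 r-r'\ge\tfrac12\epsilon^2N\qquad\textrm{and}\qquad\cost(e,e')\le r-r'+O(\epsilon N).\label{eq:partner}
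\end{align}
The same argument on $\cQ_-$ gives every rare branch $e'$ of $\sigma_n^{\otimes m}$ a partner $e$ in $\rho_n^{\otimes m}$. It satisfies~\eqref{eq:partner} with $r$ and $r'$ exchanged.

\emph{Step 3: moving weight from the partners.} Let $P$ be the pattern with $h_*=NH(\rho)$ that lists all branches of $\rho_n^{\otimes m}$, except for a part of weight $1/(2M)$ of the heaviest one. This part is neutral, so $G(P)\approx N\HH(\rho)$. Define $P'$ from $\sigma$ in the same way.

Split each entry of $P'$ into $M$ equal parts, so that every rare branch $e$ of $\rho_n^{\otimes m}$ can use a separate part of its partner $e'$. By~\eqref{eq:partner}, we can reduce the three terms of $\cost(e,e')$ by $O(\epsilon N)$ to numbers $\kappa_i\ge0$ with sum at most $r-r'-\epsilon^2N/4$. Apply Lemma~\ref{lm:emit} to the chosen part, with these $\kappa_i$ and the largest allowed $\eta$. The new entry has a label above that of $e$, up to $\Delta$ in each coordinate. For large $n$, its weight is at least
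\begin{align}
 \frac{e^{-r+\epsilon^2N/4}}{2000M}\ge Me^{-r}.\label{eq:heavy}
\end{align}
Doing this for all rare $e$ at once gives a pattern $P_1'$ with $G(P_1')\lesssim G(P')$. The mirror construction gives $P_1$ with $G(P_1)\gtrsim G(P)$.

Every entry of $P_1$ descends from a branch of $\rho_n^{\otimes m}$ and lies below it. Every entry of $P_1'$ descends from a branch of $\sigma_n^{\otimes m}$ and lies above it. We call an entry typical or rare according to this ancestor.

\emph{Step 4: a monotone coupling.} Call an entry of $P_1$ and an entry of $P_1'$ neighbors if the first label is below the second, up to $2\Delta$ in each coordinate. Every typical entry of $P_1$ is a neighbor of every typical entry of $P_1'$. For a set $S$ of entries on one side, let $w(S)$ be its weight and $\partial S$ the set of its neighbors.

If $S$ contains only rare entries, then $w(S)\le w(\partial S)$. Indeed, if $e^{-r}$ is the largest weight of an ancestor, then $w(S)\le Me^{-r}$, and $\partial S$ contains the corresponding entry in~\eqref{eq:heavy}. This holds on both sides.

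If a set $S$ of entries of $P_1$ contains a typical entry, then the complement $S'$ of $\partial S$ in $P_1'$ contains only rare entries. So $w(S')\le w(\partial S')$, and $\partial S'$ is disjoint from $S$. The two patterns have the same total weight, and it follows again that $w(S)\le w(\partial S)$.

By the max-flow min-cut theorem, the weights of $P_1$ and $P_1'$ have a coupling supported on pairs of neighbors. Split the entries according to this coupling, and adjust the labels by $O(\Delta)$. Lemma~\ref{lm:mono} then gives $G(P_1)\lesssim G(P_1')$. Altogether,
\begin{align}
 N\HH(\rho)\approx G(P)\lesssim G(P_1)\lesssim G(P_1')\lesssim G(P')\approx N\HH(\sigma).
\end{align}
Dividing by $N$ gives $\HH(\rho)\le\HH(\sigma)+O(\epsilon')$, with a constant that depends only on $\gamma$. We conclude by letting $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Each state defines a continuous function $f_\rho:F\mapsto F(\rho)$ on $\cF$, and $f_{\rho\otimes\sigma}=f_\rho+f_\sigma$. A maximally mixed qubit without side information gives the constant function $\log2$.

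Suppose that $f_\rho-f_\sigma\le\frac jk\log2$ for integers $j\ge0$ and $k\ge1$. Apply Lemma~\ref{lm:compare} to $\rho^{\otimes k}$ and to $\sigma^{\otimes k}$ together with $j$ such qubits. This gives the same bound for $\HH(\rho)-\HH(\sigma)$. Therefore
\begin{align}
 |\HH(\rho)-\HH(\sigma)|\le\|f_\rho-f_\sigma\|_\infty .
\end{align}
By additivity, $f_\rho\mapsto\HH(\rho)$ extends to a linear functional of norm one on the rational span of the $f_\rho$, and by continuity on their real span. It maps the constant function $1$ to $1$. The Hahn--Banach theorem extends it to $C(\cF)$ with the same norm. By the Riesz representation theorem, such a functional is integration against a Radon probability measure.
\end{proof}

\section{Duality and Entropic Uncertainty Relations}

The technique of Coles \emph{et al.}~\cite{coles12} derives uncertainty relations for entropies that are defined through a divergence. Theorem~\ref{thm:main} allows us to derive them from the postulates.

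\begin{corollary}
Let $\HH$ be a stable conditional entropy, and define its dual by $\HH^*(A|C)_\rho=-\HH(A|B)_\rho$ for pure $\rho_{ABC}$. Then $\HH^*$ is a stable conditional entropy. Moreover, let $X$ and $Z$ be the outcomes of positive operator-valued measures $\{M_x\}$ and $\{N_z\}$ on $A$. For every state $\rho_{ABC}$,
\begin{align}
 \HH(X|B)_\rho+\HH^*(Z|C)_\rho\ge\log\frac1c,\qquad c=\max_{x,z}\big\|\sqrt{M_x}\sqrt{N_z}\big\|^2 .\label{eq:final}
\end{align}
\end{corollary}

\begin{proof}
By~\eqref{eq:dual}, $\cF$ is closed under duality. The first three postulates are preserved by pointwise limits and averages, so $\HH^*=\int F^*\,\mathrm d\mu(F)$ satisfies them. Stability is symmetric in $B$ and $C$.

For~\eqref{eq:final}, we may include a purifying system in $A$, on which the measurements act trivially. Apply Lemma~\ref{lm:ucr} with $V=\sum_x|x\rangle_X\otimes\big(|x\rangle\otimes\sqrt{M_x}\big)_{X'}$ and with $W$ defined likewise. Then $U^\Gamma$ is, up to a relabeling, the direct sum of the operators $\sqrt{N_z}\sqrt{M_x}$. This proves~\eqref{eq:final} for every $H_p$. The inequality passes to $\cF$ and to averages over $\cF$.
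\end{proof}

On the four lines through the origin, \eqref{eq:final} reduces to the three R\'enyi uncertainty relations listed in~\cite{tomamichel14}. The map $p\mapsto\hat p$ also explains the pairing found there. The parameter $a$ weighs the marginal of the observer, and $b$ weighs the marginal of the purifying system. The entropy $H^\downarrow_\alpha$ uses both marginals and $\widetilde H^\uparrow_\alpha$ uses neither, so each of these families is dual to itself. The entropies $\widetilde H^\downarrow_\alpha$ and $H^\uparrow_\alpha$ use one marginal each, so duality exchanges them.

\appendix

\section{Proof of Lemma~\ref{lm:ucr}}
\label{app:ineq}

We need two operator inequalities. The first extends an inequality of Lin, Kim and Hsieh~\cite{lin23} to a pair of isometries. Uncertainty relations for pairs of channels and the von Neumann entropy were studied in~\cite{gao18}.

\begin{lemma}\label{lm:lkh}
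Let $\tau\ge0$ act on $Z'B$ and $\sigma\ge0$ on $X'C$. If $\tau'\ge\tau_B$ and $\sigma'\ge\sigma_C$, then
\begin{align}
 \big\|\tau^{1/2}\sigma'^{-1/2}\,U\,\tau'^{-1/2}\sigma^{1/2}\big\|^2\le c .
\end{align}
\end{lemma}

\begin{proof}
The operator equals $fUg$, with $f=\tau^{1/2}\tau'^{-1/2}$ and $g=\sigma'^{-1/2}\sigma^{1/2}$. Let $f_{ij}$ be the blocks of $f$ in a basis of $Z'$, which act on $B$. Let $g_{kl}$ be the blocks of $g$ in a basis of $X'$, which act on $C$. Then $\sum_{ij}f_{ij}^\dagger f_{ij}\le\id$ and $\sum_{kl}g_{kl}g_{kl}^\dagger\le\id$. For vectors with components $\xi_{zi}$ and $\zeta_{xl}$ in $BC$,
\begin{align}
 \langle\xi|fUg|\zeta\rangle=\sum_{i,l}\ \sum_{z,k,x,j}\langle z,j|U|x,k\rangle\,\big\langle g_{kl}^\dagger\xi_{zi}\big|f_{ij}\zeta_{xl}\big\rangle .
\end{align}
The inner sum pairs the indices $(z,k)$ with $(x,j)$ through a matrix of norm $\sqrt c$. The Cauchy--Schwarz inequality thus bounds the total by $\sqrt c\,\|\xi\|\|\zeta\|$.
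\end{proof}

The second inequality concerns the symmetric subspace. Operators of the form $\Pi T_B$ also appear in work on random purifications~\cite{girardi25}.

\begin{lemma}\label{lm:sym}
Let $\rho_{RB}$ be a state and $E$ a further system. Let $\Pi$ project onto the symmetric subspace of $(RBE)^{\otimes n}$. Then $\Pi T_{RB}\le\poly(n)\,\Pi T_B$.
\end{lemma}

\begin{proof}
For any bipartition into systems $P$ and $Q$, the symmetric subspace is $\bigoplus_\lambda V^P_\lambda\otimes V^Q_\lambda\otimes|\Phi_\lambda\rangle$, where $\Phi_\lambda$ is maximally entangled on $S_\lambda\otimes S_\lambda$. For an invariant operator $\tau=\bigoplus_\lambda\tau_\lambda\otimes\pi_{S_\lambda}\geq0$ on $P^{\otimes n}$,
\begin{align}
 \Pi L_P\tau=\bigoplus_\lambda\tau_\lambda\otimes\id_{V^Q_\lambda}\otimes\Phi_\lambda .
\end{align}
The marginal of this operator on $P^{\otimes n}$ is at most $\poly(n)\,\tau$. Conversely, every $\eta\ge0$ supported on the symmetric subspace satisfies $\eta\le\poly(n)\,\Pi L_P\eta_P$. To see this, pinch with respect to $\lambda$ and use $Y_{VV'}\le|V'|\,Y_V\otimes\id_{V'}$ in each block.

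Now take $\eta=\Pi T_{RB}$. The first fact, with $P=RB$, gives $\eta_B\le\poly(n)\,\rho_B^{\otimes n}$. The second, with $P=B$, proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ucr}]
Exchanging $(V,B)$ with $(W,C)$ leaves $c$ unchanged, so we may assume $p\in\cQ_+$. Take $n$ copies. Let $E_1,E_2,F_1,F_2$ be joint eigenprojectors of the pairs $(L,T)$ for the systems $B$, $X'C$, $Z'B$ and $C$, respectively, with nonzero eigenvalues of $T$. There are polynomially many of them. Put $E=E_1E_2$ and $F=F_1F_2$. Let $\Theta_E(p)$ and $\Theta_F(p)$ be the values on $E$ and $F$ of
\begin{align}
 L_B^{-\theta}T_B^a\otimes L_{X'C}^\theta T_{X'C}^{-b}\qquad\textrm{and}\qquad L_{Z'B}^{-\theta}T_{Z'B}^a\otimes L_C^\theta T_C^{-b}.
\end{align}
We write $\Pi$ for the symmetric projector before or after $U^{\otimes n}$. It commutes with all these operators. We claim that
\begin{align}
 \|FU^{\otimes n}E\Pi\|^2\le\poly(n)\,c^{n\theta}\,\frac{\Theta_E(p)}{\Theta_F(p)}\qquad\textrm{for all }p\in\cQ_+ .\label{eq:overlap}
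\end{align}
The logarithm of the right side is affine in $p$, so it suffices to check the eight corners of the cube.

For $\theta=1$ we use Lemma~\ref{lm:lkh} for $U^{\otimes n}$. If $a=1$, take $\tau=\rho_{Z'B}^{\otimes n}$ and $\tau'=\rho_B^{\otimes n}$. If $a=0$, take $\tau=L_{Z'B}^{-1}$ and $\tau'=\poly(n)L_B^{-1}$. Choose $\sigma$ and $\sigma'$ in the same way according to $b$.

For $\theta=0$ we write $FU^{\otimes n}E=(F_1E_1)U^{\otimes n}(F_2E_2)$. The left side of~\eqref{eq:overlap} is then at most $\|F_1E_1\Pi\|^2\,\|F_2E_2\Pi\|^2$. Each factor is at most one. By Lemma~\ref{lm:sym}, the first is also at most $\poly(n)$ times the ratio of the eigenvalues of $T_B$ and $T_{Z'B}$. The second is at most $\poly(n)$ times the ratio of the eigenvalues of $T_C$ and $T_{X'C}$. These bounds give the remaining four corners.

Let $\xi=(V|\rho\rangle)^{\otimes n}$ and $\zeta=(W|\rho\rangle)^{\otimes n}=U^{\otimes n}\xi$. Since $\xi$ is symmetric, $\|F\zeta\|\le\sum_E\|FU^{\otimes n}E\Pi\|\,\|E\xi\|$. With~\eqref{eq:overlap} this yields
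\begin{align}
 \sum_F\Theta_F(p)\|F\zeta\|^2\le\poly(n)\,c^{n\theta}\sum_E\Theta_E(p)\|E\xi\|^2 .
\end{align}
By~\eqref{eq:cgf}, the limit $n\to\infty$ gives $H_p(Z|Z'B)\le\log c+H_p(X|B)$. The claim follows from~\eqref{eq:dual}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{renyi61} A.~R\'enyi, \emph{On measures of entropy and information}, Proc. Fourth Berkeley Symp. Math. Stat. Probab. \textbf{1}, 547 (1961).

\bibitem{mu21} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica \textbf{89}, 475 (2021).

\bibitem{gour21} G.~Gour and M.~Tomamichel, \emph{Entropy and relative entropy from information-theoretic principles}, IEEE Trans. Inf. Theory \textbf{67}, 6313 (2021).

\bibitem{rubboli26} R.~Rubboli, E.~Haapasalo, and M.~Tomamichel, \emph{A complete characterisation of conditional entropies}, arXiv:2601.23213.

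\bibitem{tomamichel14} M.~Tomamichel, M.~Berta, and M.~Hayashi, \emph{Relating different quantum generalizations of the conditional R\'enyi entropy}, J. Math. Phys. \textbf{55}, 082206 (2014), arXiv:1311.3887.

\bibitem{rubboli24} R.~Rubboli, M.~M.~Goodarzi, and M.~Tomamichel, \emph{Quantum conditional entropies from convex trace functionals}, arXiv:2410.21976.

\bibitem{goodarzi26} M.~M.~Goodarzi, Y.~Bao, and M.~Tomamichel, \emph{Sharp data-processing region for quantum conditional R\'enyi entropies}, arXiv:2609.31350.

\bibitem{review26} R.~Rubboli, B.~Regula, M.~Berta, L.~Lami, and M.~Tomamichel, \emph{Entropic measures of quantum information}, arXiv:2611.08254.

\bibitem{gour24} G.~Gour, M.~M.~Wilde, S.~Brandsen, and I.~J.~Geng, \emph{Inevitability of knowing less than nothing}, Quantum \textbf{8}, 1529 (2024), arXiv:2208.14424.

\bibitem{ji25} K.~Ji, G.~Gour, and M.~M.~Wilde, \emph{Fundamental work costs of preparation and erasure in the presence of quantum side information}, preprint (2025).

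\bibitem{verhagen25} F.~Verhagen, M.~Tomamichel, and E.~Haapasalo, \emph{Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies}, arXiv:2507.07520.

\bibitem{additive27} \emph{Characterization of additive quantum R\'enyi divergences}, arXiv:2612.50025.

\bibitem{hayashi16} M.~Hayashi and M.~Tomamichel, \emph{Correlation detection and an operational interpretation of the R\'enyi mutual information}, J. Math. Phys. \textbf{57}, 102201 (2016).

\bibitem{lieb73} E.~H.~Lieb, \emph{Convex trace functions and the Wigner--Yanase--Dyson conjecture}, Adv. Math. \textbf{11}, 267 (1973).

\bibitem{ando79} T.~Ando, \emph{Concavity of certain maps on positive definite matrices and applications to Hadamard products}, Linear Algebra Appl. \textbf{26}, 203 (1979).

\bibitem{winkler11} S.~Winkler, M.~Tomamichel, S.~Hengl, and R.~Renner, \emph{Impossibility of growing quantum bit commitments}, Phys. Rev. Lett. \textbf{107}, 090502 (2011).

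\bibitem{eggeling02} T.~Eggeling, D.~Schlingemann, and R.~F.~Werner, \emph{Semicausal operations are semilocalizable}, Europhys. Lett. \textbf{57}, 782 (2002).

\bibitem{mu24} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{Monotone additive statistics}, arXiv:2102.00618.

\bibitem{coles12} P.~J.~Coles, R.~Colbeck, L.~Yu, and M.~Zwolak, \emph{Uncertainty relations from simple entropic properties}, Phys. Rev. Lett. \textbf{108}, 210405 (2012).

\bibitem{lin23} T.-C.~Lin, I.~H.~Kim, and M.-H.~Hsieh, \emph{A new operator extension of strong subadditivity of quantum entropy}, arXiv:2211.13372.

\bibitem{gao18} L.~Gao, M.~Junge, and N.~LaRacuente, \emph{Uncertainty principle for quantum channels}, Proc. IEEE Int. Symp. Inf. Theory (2018).

\bibitem{girardi25} F.~Girardi, F.~A.~Mele, and L.~Lami, \emph{Random purification channel made simple}, preprint (2025).

\end{thebibliography}

\end{document}
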